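# A Short Regret Analysis for Heavy-Tailed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal, Juneja and Koolen proved a finite-time, first-order optimal regret bound for the $\mathrm{KL}_{\inf}$-UCB algorithm when the arms have a bounded moment of order $1+\epsilon$. We give a short, self-contained proof of their theorem, for the same algorithm, the same threshold and every batch size. We look only at the last batch given to a sub-optimal arm. This reduces its number of pulls to the last exit time of one random walk, which we bound by Wald's identity. The argument needs no sums over batches, no large-deviations rate function and no slack parameter. The dual formula for $\mathrm{KL}_{\inf}$ is derived from a single supporting plane. The bound also improves: the remainder of order $(\log T)^{2/3}$ becomes one of order $\log\log T$.

## 1 Introduction

We study a player who repeatedly chooses one of $K$ unknown distributions, called *arms*, and receives an independent sample from it as *reward*. Her regret is the expected reward lost by not always choosing an arm of largest mean. The rewards may be heavy-tailed. All she knows is that each arm lies in

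$$\mathcal L=\Big\{\nu\in\mathcal P(\mathbb R):\ \mathbb E_\nu|X|^{1+\epsilon}\le B\Big\},$$

for given constants $B,\epsilon>0$.

Lai and Robbins (1985) and Burnetas and Katehakis (1996) identified the best possible logarithmic growth of the regret. For bounded rewards it is attained by the policies of Honda and Takemura (2010, 2015) and Garivier et al. (2022). The last two of these works also obtain second-order terms of order $\log\log T$. For the class $\mathcal L$, Bubeck et al. (2013) obtained logarithmic regret from robust mean estimators. Agrawal, Juneja and Koolen (2021), henceforth AJK, attained the exact leading constant with $\mathrm{KL}_{\inf}$-UCB. Their main theorem is a finite-time bound that also covers sampling in geometrically growing batches.

The proof of AJK imports a dual formula for $\mathrm{KL}_{\inf}$ from Agrawal, Juneja and Glynn (2020), derives two concentration inequalities from it, and sums these over the batches. We know of no later proof that departs from this plan. Panda and Agrawal (2026) take the two inequalities as assumptions and follow AJK to get asymptotic optimality for unit batches. Agrawal, Ram and Ramdas (2025) give an explicit lower-tail inequality for the empirical $\mathrm{KL}_{\inf}$ in the context of sequential testing. Baudry et al. (2023) treat moment-bounded arms under randomized policies. Shekhar and Agrawal (2026) derive dual formulas on compact domains by discretization and a limiting argument.

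Our proof makes three changes.

1. One pathwise inequality, obtained from the last batch of the sub-optimal arm, replaces all sums over batches.
2. Wald's identity replaces the lower-tail inequality for the empirical $\mathrm{KL}_{\inf}$. This removes the fractional powers of $\log T$ from the bound.
3. We prove the dual formula directly, by dropping the requirement that measures have mass one. No primal optimizer and no topology on measures is needed.

One step is not new. The optimal arm is handled by the mixture supermartingale of AJK, together with the volume argument of Blum and Kalai (1999), and we include the proof. Our general tools are also classical. Gut (2009) treats first passage and last exit times of random walks. Inspecting the last pull of an arm is a familiar device for UCB policies, and renewal arguments have been applied to Gaussian bandits by Fan and Glynn (2022) and Ren and Zhang (2024).

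**Roadmap:** Section 2 fixes notation and lists the textbook facts we use. Section 3 describes the algorithm, states the theorem, deduces it from three lemmas, and compares the argument with that of AJK. Section 4 concludes. The lemmas are proved in full in Appendices A and B.

## 2 Background and the lower bound

Write $m(\nu)$ for the mean of a distribution $\nu$. For a finite nonnegative measure $\kappa$, let $r$ be the density with respect to $\nu$ of the absolutely continuous part of $\kappa$, and put

$$\mathrm{KL}(\nu,\kappa)=-\mathbb E_\nu\log r .$$

This is the usual Kullback–Leibler divergence when $\kappa$ has mass one. It is convex in $\kappa$, because $r$ is linear in $\kappa$. For any function $L\ge0$ that is integrable under $\nu$ and $\kappa$, integrating $\log(Lr)\le Lr-1$ against $\nu$ gives

$$\mathbb E_\nu\log L\ \le\ \mathrm{KL}(\nu,\kappa)+\int L\,d\kappa-1. \tag{1}$$

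Define

$$\mathrm{KL}_{\inf}(\nu,x)=\inf\{\mathrm{KL}(\nu,\kappa):\ \kappa\in\mathcal L,\ m(\kappa)\ge x\}.$$

Fix arms $\mu_1,\dots,\mu_K\in\mathcal L$, labelled so that $m^*=m(\mu_1)$ is the largest mean. Let $b=B^{1/(1+\epsilon)}$. By Jensen's inequality $|m^*|\le b$, and $m^*=b$ only if $\mu_1$ is the point mass $\delta_b$. The successive rewards of arm $a$ form an infinite i.i.d. sequence $X_{a,1},X_{a,2},\dots$, and $\hat\mu_{a,n}$ is the empirical distribution of the first $n$ of them.

Let $N_a(T)$ count the pulls of arm $a$ in $T$ rounds, and let $\Delta_a=m^*-m(\mu_a)$. The regret is $\sum_a\Delta_a\,\mathbb E N_a(T)$. For a sub-optimal arm $a$, put

$$D=\mathrm{KL}_{\inf}(\mu_a,m^*).$$

The lower bound of Burnetas and Katehakis, which serves only as a benchmark here, says that $\mathbb E N_a(T)\ge(1-o(1))\log T/D$ for any policy whose regret is sub-polynomial on every instance. We have $D>0$, since for $\kappa\in\mathcal L$ with $m(\kappa)\ge m^*$, the inequalities of Hölder and Pinsker give

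$$\Delta_a\le\int|y|\,d|\kappa-\mu_a|\le(2B)^{\frac1{1+\epsilon}}\big(2\,\mathrm{KL}(\mu_a,\kappa)\big)^{\frac{\epsilon}{2+2\epsilon}}.$$

Beyond such standard inequalities, we use three textbook facts.

- *Supporting planes.* A finite convex function on $\mathbb R^2$ has a subgradient at every point.
- *Ville's inequality.* A nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\sup_nM_n\ge x)\le1/x$ for $x>0$.
- *Wald's identity.* For i.i.d. integrable $Y_i$ and a stopping time $\sigma$ of finite mean, $\mathbb E\sum_{i\le\sigma}Y_i=\mathbb E\sigma\cdot\mathbb EY_1$.

## 3 The algorithm

We analyse the algorithm of AJK without modification. It has a batch parameter $\tilde\eta\ge0$. For $t\ge3$, let

$$G_t=\log t+2\log\log t+1 .$$

> **$\mathrm{KL}_{\inf}$-UCB.** Pull each arm once. Then repeat the following, where $t\ge K+1$ is the next round.
>
> 1. Give each arm $a$, with $n$ samples so far, the index
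> $$U_a(t)=\sup\big\{x:\ n\,\mathrm{KL}_{\inf}(\hat\mu_{a,n},x)\le G_t+2\log(1+n)\big\},$$
> where $\sup\emptyset=-\infty$.
> 2. Choose an arm of largest index, breaking ties arbitrarily. If it has $n$ samples, pull it for a batch of $\max\{1,\lceil\tilde\eta n\rceil\}$ rounds.

### 3.1 Main results

**Theorem 1.** *Let $\mu\in\mathcal L^K$, let $a$ be a sub-optimal arm, and let $D=\mathrm{KL}_{\inf}(\mu_a,m^*)$. There is a finite constant $C$, depending only on $\mu_a,m^*,B$ and $\epsilon$, such that for all $T>K\ge2$ and all $\tilde\eta\ge0$,*

$$\mathbb E N_a(T)\ \le\ (1+\tilde\eta)\left(\frac{\log T+5\log\log T}{D}+C\right).$$

The constant is given in (4) below. Under the same hypotheses, Theorem 1 of AJK gives the bound

$$(1+\tilde\eta)\left(\frac{\log T}{D}+\frac{3(\log T)^{2/3}(c'_\mu)^{1/3}}{2D^{4/3}}+O\big((\log T)^{1/3}\big)+O(\log\log T)\right),$$

with an instance-dependent constant $c'_\mu>0$. Our whole remainder fits into their last term. So Theorem 1 implies their theorem, and shows that its two middle terms can be dropped. Dividing by $\log T$ recovers their asymptotic statement.

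**Corollary 2.** *For every sub-optimal arm, $\limsup_{T\to\infty}\mathbb E N_a(T)/\log T\le(1+\tilde\eta)/D$.*

### 3.2 Regret analysis

The two constraints defining $\mathrm{KL}_{\inf}(\cdot,m^*)$ read $\int\phi\,d\kappa\le0$, coordinatewise, where

$$\phi(y)=\big(m^*-y,\ |y|^{1+\epsilon}-B\big).$$

Put

$$L_\lambda=1+\lambda\cdot\phi,\qquad \Lambda=\{\lambda\in[0,\infty)^2:\ L_\lambda(y)\ge0\text{ for all }y\in\mathbb R\}.$$

The first lemma is all that we need from duality. It is proved in Appendix A.

**Lemma 3.** *Let $m^*<b$, and let $\nu$ be a distribution with a finite moment of order $1+\epsilon$. Then some $\lambda\in\Lambda$ satisfies*

$$\mathbb E_\nu\log L_\lambda=\mathrm{KL}_{\inf}(\nu,m^*)<\infty\qquad\text{and}\qquad\mathbb E_\nu[1/L_\lambda]\le1 .$$

The other two lemmas each bound the last time that something happens. They are proved in Appendix B.

**Lemma 4.** *Let $\tau_1$ be the supremum of the rounds $t$ at which a batch begins and $U_1(t)<m^*$, with $\tau_1=0$ if there are none. Then $\mathbb E\tau_1\le4$.*

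**Lemma 5.** *Let $Z,Z_1,Z_2,\dots$ be i.i.d. and positive, with $w=\mathbb EZ<\infty$, $\mathbb E[1/Z]\le1$ and $D=\mathbb E\log Z>0$. Put $S_n=\sum_{i\le n}\log Z_i$ and, for $G\ge0$,*

$$\tau(G)=\sup\{n\ge0:\ S_n\le G+2\log(1+n)\}.$$

*There is a constant $C_0(D,w)$, given in (9), such that for all $G\ge1$,*

$$\mathbb E\tau(G)\le\frac{G+3\log G}{D}+C_0(D,w).$$

#### 3.2.1 Proof of Theorem 1

**A large index keeps a random walk low.** Suppose that a batch begins at round $t$, that arm $a$ has $n$ samples, and that $U_a(t)\ge m^*$. We claim that

$$\sum_{i\le n}\log L_\lambda(X_{a,i})\ \le\ G_t+2\log(1+n)\qquad\text{for every }\lambda\in\Lambda. \tag{2}$$

For each $\gamma>0$, the definition of the index provides $\kappa\in\mathcal L$ with $m(\kappa)\ge m^*-\gamma$ and $n\,\mathrm{KL}(\hat\mu_{a,n},\kappa)\le G_t+2\log(1+n)+\gamma$. This $\kappa$ has $\int L_\lambda\,d\kappa\le1+\lambda_1\gamma$. Applying (1) with $\nu=\hat\mu_{a,n}$ and letting $\gamma\downarrow0$ gives (2).

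**The last batch.** Assume first that $m^*<b$. Take $\lambda$ from Lemma 3 for $\nu=\mu_a$, and set $Z_i=L_\lambda(X_{a,i})$. These variables satisfy the hypotheses of Lemma 5, with the same $D$. We claim that

$$N_a(T)\ \le\ 1+(1+\tilde\eta)\max\{\tau_1,\ \tau(G_T)\}. \tag{3}$$

This is clear if $N_a(T)=1$. Otherwise, let $t\le T$ be the last round at which a batch of arm $a$ begins, and let $n$ be the arm's number of samples before that batch. Then $N_a(T)\le1+(1+\tilde\eta)n$, and there are two cases.

- If $U_1(t)<m^*$, then $n<t\le\tau_1$.
- Otherwise $U_a(t)\ge U_1(t)\ge m^*$. Then (2) and $G_t\le G_T$ give $n\le\tau(G_T)$.

This proves (3). Bound the maximum by the sum and apply Lemmas 4 and 5. Since $T\ge3$, we have $1\le G_T\le3\log T$, and hence $G_T+3\log G_T\le\log T+5\log\log T+5$. The theorem follows with

$$C=C_0(D,w)+\frac5D+5. \tag{4}$$

Here $w=\mathbb E_{\mu_a}L_\lambda\le1+\lambda_1\Delta_a\le1+\Delta_a/(b-m^*)$, because $L_\lambda(b)\ge0$.

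**The boundary case $m^*=b$.** Now $\delta_b$ is the only member of $\mathcal L$ with mean at least $m^*$, so $D=\infty$. By strict convexity,

$$h(y)=|y|^{1+\epsilon}-B+(1+\epsilon)b^\epsilon(b-y)$$

vanishes at $b$ and is positive elsewhere. For every $c>0$, the function $1+ch$ equals $L_\lambda$ for some $\lambda\in\Lambda$. Letting $c\to\infty$ in (2) forces $X_{a,1}=\dots=X_{a,n}=b$. So (3) holds with $\tau(G_T)$ replaced by the length of the initial run of rewards equal to $b$. That length has mean $p/(1-p)$, where $p=\mu_a(\{b\})<1$. The theorem follows with $C=5+p/(1-p)$. ∎

### 3.3 Comparison with the analysis of AJK

The original proof uses eleven auxiliary statements, two of them imported from other papers. The table shows what replaces them, using the numbering of the February 2021 arXiv version.

| Task | AJK | This paper |
|---|---|---|
| Counting pulls over batches | Lemmas 12–16, with separate estimates for $\tilde\eta=0$ and $\tilde\eta>0$ | Inequality (3) |
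| Sub-optimal arm | A split at level $D-\delta$; Lemmas 6 and 11, using a rate function and the implicit function theorem; optimization over $\delta$ | Lemma 5, by Wald's identity |
| Duality | Lemma 7 (imported), including the form of the primal optimizer | Lemma 3, by a supporting plane and two test measures |
| Optimal arm | Proposition 5, Lemma 8 and Lemma 17 (imported) | Lemma 4, by the same idea |

The split at $D-\delta$ costs terms of order $\delta\log T$ and $\delta^{-2}$, and balancing them produces $(\log T)^{2/3}$. Wald's identity works with the exact drift $D$, so neither cost arises. The sums over batches also produce constants that diverge as $\tilde\eta\downarrow0$, whereas (4) does not involve $\tilde\eta$.

## 4 Conclusion

The regret of $\mathrm{KL}_{\inf}$-UCB is governed by two random times. One is the last time that the optimal arm is underestimated, and it has mean at most $4$. The other is the last time that a random walk of drift $D$ lies below the threshold, and it supplies the leading term. We end with two remarks on scope.

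- We have not optimized the coefficient $5$ or the constant $C$. The latter is explicit, but large when $D$ is small.
- AJK also study smaller thresholds, for their variant $\mathrm{KL}_{\inf}$-UCB2 and for bounded rewards. We do not treat those results, since Lemma 4 uses the term $2\log(1+n)$ in the threshold.

## Appendix A. The dual formulation of $\mathrm{KL}_{\inf}$

The statement of Lemma 3 is known. The equality is due to Agrawal, Juneja and Glynn (2020), extending Honda and Takemura (2010). The inequality appears in AJK and is a case of the numeraire property of Larsson et al. (2025). Our derivation combines two standard devices: obtaining multipliers as a subgradient of the value function (Rockafellar, 1970), and replacing normalization by a penalty on total mass (Silverman, 1982).

**Proof of Lemma 3.** Fix $z\in(m^*,b)$. Since $m^*\ge-b$, both coordinates of $\phi(z)$ are negative. Let $\kappa$ range over the finite nonnegative measures with a finite moment of order $1+\epsilon$. For $u\in\mathbb R^2$, put

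$$V(u)=\inf\Big\{\mathrm{KL}(\nu,\kappa)+\kappa(\mathbb R)-1:\ \int\phi\,d\kappa\le u\Big\}.$$

Multiplying a probability measure by $c>0$ adds $c-1-\log c\ge0$ to the objective and does not affect the constraint at $u=0$. Hence $V\ge0$ and $V(0)=\mathrm{KL}_{\inf}(\nu,m^*)$.

The function $V$ is convex and is nonincreasing in each coordinate. It is also finite, since for any $u$ the measure $\nu+c\delta_z$ is feasible for large $c$, and $\mathrm{KL}(\nu,\nu+c\delta_z)\le0$. So there is $\lambda\in\mathbb R^2$ with $V(u)\ge V(0)-\lambda\cdot u$ for all $u$, and monotonicity forces $\lambda\ge0$. Write $L=L_\lambda$. Taking $u=\int\phi\,d\kappa$ gives

$$V(0)\ \le\ \mathrm{KL}(\nu,\kappa)+\int L\,d\kappa-1\qquad\text{for every }\kappa. \tag{5}$$

We test (5) on two measures. For $\kappa=\nu+c\delta_y$, it gives $V(0)\le\mathbb E_\nu L+cL(y)-1$ for all $c>0$. Thus $L(y)\ge0$ for every $y$, that is, $\lambda\in\Lambda$.

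For $d\kappa=d\nu/(L+\gamma)$ with $\gamma>0$, it gives the first inequality in

$$V(0)+\gamma\,\mathbb E_\nu\frac1{L+\gamma}\ \le\ \mathbb E_\nu\log(L+\gamma)\ \le\ V(0)+\gamma .$$

The second inequality is (1), applied to $L+\gamma$ and minimized over $\kappa\in\mathcal L$ with $m(\kappa)\ge m^*$; every such $\kappa$ has $\int L\,d\kappa\le1$. Comparing the two ends shows that $\mathbb E_\nu[1/(L+\gamma)]\le1$. Both claims now follow by monotone convergence as $\gamma\downarrow0$. ∎

## Appendix B. Results used in the regret analysis

### B.1 The optimal arm: proof of Lemma 4

If $m^*=b$, then $\hat\mu_{1,n}=\delta_b$ and $\mathrm{KL}_{\inf}(\hat\mu_{1,n},m^*)=0$ for all $n$, so $\tau_1=0$.

Let $m^*<b$. The set $\Lambda$ is closed and convex. It is bounded, because $L_\lambda(z)\ge0$ at the point $z$ of Appendix A. It has positive area, because $\phi_2$ and $\phi_1+\phi_2$ are bounded below, so that it contains $(0,0)$, $(0,c)$ and $(c,c)$ for small $c>0$. With $q$ the uniform distribution on $\Lambda$, put

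$$M_n=\int_\Lambda\ \prod_{i\le n}L_\lambda(X_{1,i})\ dq(\lambda).$$

Since $\mathbb E_{\mu_1}L_\lambda\le1$ on $\Lambda$, this is a nonnegative supermartingale with $M_0=1$.

Fix $n\ge1$ and a sample path, and take $\lambda^*$ from Lemma 3 for $\nu=\hat\mu_{1,n}$. The set $(n\lambda^*+\Lambda)/(n+1)$ lies in $\Lambda$ and has $q$-measure $(n+1)^{-2}$. On this set $L_\lambda\ge\frac n{n+1}L_{\lambda^*}$, because $L_\lambda$ is affine in $\lambda$ and nonnegative for $\lambda\in\Lambda$. As $(\frac n{n+1})^n\ge e^{-1}$, we get

$$\log M_n\ \ge\ n\,\mathrm{KL}_{\inf}(\hat\mu_{1,n},m^*)-2\log(1+n)-1. \tag{6}$$

Let $t\ge3$. If $\tau_1\ge t$, then $U_1(t')<m^*$ for some $t'\ge t$. Hence $n\,\mathrm{KL}_{\inf}(\hat\mu_{1,n},m^*)>G_t+2\log(1+n)$ for some $n$, and (6) gives $M_n>t\log^2t$. By Ville's inequality,

$$\mathbb E\tau_1=\sum_{t\ge1}\mathbb P(\tau_1\ge t)\le2+\sum_{t\ge3}\frac1{t\log^2t}\le2+\frac1{\log2}<4.\qquad∎$$

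### B.2 The sub-optimal arm: proof of Lemma 5

The variable $\log Z$ is integrable, since $|\log Z|\le Z+1/Z$. Let $\rho=\mathbb EZ^{-1/2}$. Then $\mathbb E(1-Z^{-1/2})^2\le2(1-\rho)$, so the inequality $\log x\le x-1$ and Cauchy–Schwarz give

$$\frac D2\le\mathbb E\big[\sqrt Z\,(1-Z^{-1/2})\big]\le\sqrt{2w(1-\rho)}.$$

Thus $1-\rho\ge D^2/(8w)>0$. Markov's inequality applied to $e^{-S_n/2}$ now gives a crude bound, valid for all $G\ge0$:

$$\mathbb E\tau(G)\le\sum_{n\ge1}n\,\mathbb P\big(S_n\le G+2\log(1+n)\big)\le e^{G/2}\sum_{n\ge1}n(n+1)\rho^n\le\frac{2e^{G/2}}{(1-\rho)^3}. \tag{7}$$

Let $G\ge1$, and let $\sigma$ be the first $n$ with $S_n>G+2\log(1+n)$. Since $1\le\sigma\le\tau(G)+1$, its mean $s=\mathbb E\sigma$ is finite by (7). If the walk is at or below the boundary at time $\sigma+k$, then

$$S_{\sigma+k}-S_\sigma\le2\log\frac{1+\sigma+k}{1+\sigma}\le2\log(1+k).$$

The walk restarted at the stopping time $\sigma$ has the same law as $(S_k)$. Therefore

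$$\mathbb E\tau(G)\le s+\mathbb E\tau(0). \tag{8}$$

It remains to bound $s$. By the definition of $\sigma$,

$$S_\sigma=S_{\sigma-1}+\log Z_\sigma\le G+2\log\sigma+\log(Z_1+\dots+Z_\sigma).$$

Take expectations, using Wald's identity on the left, and Jensen's inequality followed by Wald's identity on the right. This gives

$$Ds\ \le\ G+2\log s+\log(ws)\ =\ G+\log w+3\log s .$$

Since $3\log s\le3\sqrt s\le Ds/2+9/(2D)$, $G\ge1$ and $\log w\ge D>0$, it follows that $s\le AG$, where $A=2(1+\log w)/D+9/D^2$. Substituting this into the logarithm yields

$$Ds\le G+3\log G+\log(wA^3).$$

Combining this with (8), and with (7) at $G=0$, proves the lemma with

$$C_0(D,w)=\frac{\log(wA^3)}{D}+2\Big(\frac{8w}{D^2}\Big)^3. \tag{9}$$

∎
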